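# At Every Deletion Probability in (0,1), Deletion Channel Capacity Is Continuously Differentiable and Strictly Below the Maximum Likelihood Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li's maximum likelihood (ML) upper bound equals the capacity of the binary erasure and binary symmetric channels, and was proposed as a way to estimate the capacity $C(d)$ of the deletion channel. We prove that, for every alphabet size $q\ge2$ and every $0<d<1$, the bound exceeds $C(d)$ by a positive constant, whichever output concentration set and stochastic factors are used. Moreover, if any discrete memoryless channel of positive capacity is combined with such deletions, the ML bound obtained by conditioning on the type of the noise is strictly above capacity. These gaps are not explicit. We also prove that $C(d)$ is continuously differentiable on $(0,1)$, and we express its derivative through the optimal finite-block inputs. Differentiability holds jointly in the probabilities of bounded, input-independent deletions, insertions, duplications and replacements, provided that the set of possible edits is fixed and some edit copies the input symbol.

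## I. Introduction

For an information stable channel, capacity is the limit of a sequence of finite optimization problems. Dobrushin [2] established this for channels with synchronization errors, where

$$C=\lim_{n\to\infty}C_n,\qquad C_n:=\frac1n\max_{X^n} I(X^n;Y).\tag{1}$$

For the deletion channel the limit has never been evaluated. Its qualitative behavior is also hard to read from (1), since a limit of maxima of smooth functions can have corners.

Starting from the Karush-Kuhn-Tucker (KKT) conditions for $C_n$, Li [1] proposed an upper bound whose plainest form is

$$nC_n\le\log\sum_y\max_xW(y|x).\tag{2}$$

The sum is Shtarkov's normalizing constant [3]. Li refines (2) using a *concentration set* and *stochastic factors*, and shows that the result is tight for the binary erasure channel (BEC) and the binary symmetric channel (BSC). For the binary deletion channel (BDC), the bound becomes a subsequence-counting problem, which he approximates. This leaves open whether an exact solution, or a better choice of sets and factors, could give the capacity.

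We prove two results.

- **Deletions make the ML bound loose (Theorem 1).** For the deletion channel with $q\ge2$ symbols and $0<d<1$, no output concentration set makes the bound tight. Conditioning on the type of the noise, which gives tightness for the BEC and BSC, also fails for every memoryless channel of positive capacity once deletions are added.
- **The capacity has no corners (Theorem 2).** It is continuously differentiable wherever the noise law has fixed support and the output statistics determine a stationary ergodic input. This applies to the deletion channel for all $q\ge2$ and $0<d<1$.

### A. Background

Let $\mathcal X,\mathcal Y,\Omega$ be finite input, output and noise alphabets, with $|\mathcal X|\ge2$. An *edit channel* is a map $F:\mathcal X\times\Omega\to\mathcal Y^*$ for which the length $l(\omega)=|F(a,\omega)|$ does not depend on $a$ and is not identically zero. We assume that every letter of $\mathcal Y$ occurs in some $F(a,\omega)$.

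The noise symbols $\omega_i$ are i.i.d. and independent of the input. Their law $P$ lies in the open simplex $\Delta$ of fully supported laws on $\Omega$. On input $x\in\mathcal X^n$, the receiver sees only the concatenation

$$F(x,\omega)=F(x_1,\omega_1)\cdots F(x_n,\omega_n).$$

We write $W_P(y|x)$ for the channel law and $C(P)$ for the limit (1).

The deletion channel has two noise symbols, which output the empty word and the input symbol with probabilities $d$ and $1-d$. Every discrete memoryless channel combined with i.i.d. deletions is an edit channel with $l\in\{0,1\}$.

### B. Outline of the Paper

Section II gives three lemmas used in both proofs. Section III treats the ML bound, and Section IV treats differentiability. Section V specializes the results to the BDC and compares them with earlier work.

## II. Preliminaries

### A. Notational Convention

Logarithms are natural, and $h$ is the binary entropy. Put $l_{\max}=\max_\omega l(\omega)$ and $\bar l=\mathbb E\,l(\omega)$. For an integer interval $J$, $X_J$ is the input on $J$ and $Y_J$ is the output it produces.

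Asymptotic estimates are for $n\ge2$. Their constants may depend on the channel, but not on the input law. We abbreviate "with probability tending to one" to w.h.p.

### B. Capacity Proxies

For a stationary law $\mu$ on $\mathcal X^{\mathbb Z}$, let

$$I_n(\mu,P)=\tfrac1n I(X_{(0,n]};Y_{(0,n]}).$$

The following facts are standard; compare [2], [7]–[10].

**Lemma 1.**

1. $C(P)\le C_n(P)\le C(P)+\frac1n\log(l_{\max}n+1)$. In particular, $C$ is continuous.
2. $I_{2n}\le I_n$, and $I_\infty:=\lim_n I_n=\inf_nI_n$.
3. $I_\infty$ is affine in $\mu$ and upper semicontinuous in $(\mu,P)$, and $\max_\mu I_\infty(\mu,P)=C(P)$.

*Proof.* Cut the input into blocks and reveal the output length of each block. This gives a product channel. The mutual information cannot decrease, and it increases by at most $\log(l_{\max}b+1)$ per block of length $b$. Hence $nC_n$ and $nI_n$ are subadditive, and independent optimal blocks give the upper bound in part 1.

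Shifting those blocks by a uniform random offset gives a stationary input. By concavity of mutual information, its rate is at least $C_n-\frac1n\log(l_{\max}n+1)$. Thus $\sup_\mu I_\infty=C$. As an infimum of continuous functions, $I_\infty$ is upper semicontinuous, so the supremum is attained. Finally, $nI_n$ for a mixture of two inputs differs from the corresponding average by at most $\log2$, which proves affinity. ∎

### C. Stability of the Output Likelihood

We use the Efron–Stein inequality [15, Theorem 3.1]: if $Z$ is a function of independent variables and $Z^{(i)}$ results from resampling the $i$th one, then $\operatorname{Var}Z\le\frac12\sum_i\mathbb E(Z-Z^{(i)})^2$.

**Lemma 2.** For every input law on $\mathcal X^n$, with output law $Q$,

$$\mathbb E\operatorname{Var}\big(\log Q(Y)\mid X\big)=O(n\log^2n),$$

uniformly in $P$.

*Proof.* Write $y\sim y'$ if one word is obtained from the other by replacing at most $l_{\max}$ consecutive letters with at most $l_{\max}$ letters. Each output has $O(n)$ such neighbors.

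Let $Y'$ be the output after one noise symbol is resampled. The pair $(Y,Y')$ is exchangeable, and $Y\sim Y'$. Therefore

$$\mathbb P\big(Q(Y')\le e^{-s}Q(Y)\big)\le\sum_y\sum_{y'\sim y}e^{-s}Q(y)=O(n)e^{-s}.$$

It follows that $\mathbb E\log^2(Q(Y)/Q(Y'))=O(\log^2n)$. Apply Efron–Stein conditionally on $X$. ∎

### D. Switching Between Two Inputs

If $\mu$ is stationary and ergodic, so is the joint process of input and noise. Each word $u$ therefore has an almost surely constant frequency $\nu_\mu(u)$ in $Y_{(0,\infty)}$, and the same frequency in $Y_{(-\infty,0]}$. Explicitly, $\bar l\,\nu_\mu(u)$ is the expected number of occurrences of $u$ in $Y_{(0,\infty)}$ that start inside $Y_{(0,1]}$.

The next lemma adapts Landau's argument against phase coexistence in one dimension [16]: the positions of rare switches carry extra information.

**Lemma 3.** Let $\mu_0,\mu_1$ be stationary and ergodic, with $\nu_{\mu_0}\ne\nu_{\mu_1}$. If both have rate $I_\infty\ge R$, then $C(P)>R$.

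*Proof.* Form a block of length $9L$ as follows. Choose $T$ uniformly from the integers in $(4L,5L]$. Draw a segment of length $T$ from $\mu_0$, followed by an independent segment of length $9L-T$ from $\mu_1$. Transmit $r$ independent blocks, and let $\mathbf T$ list their values of $T$.

Let $\widetilde Y$ be the list of the outputs of the $2r$ segments. Since $\mathbf T\to X\to Y$ is a Markov chain,

$$I(X;Y)=I(X,\mathbf T;Y)\ge I(\mathbf T;\widetilde Y)+I(X;\widetilde Y\mid\mathbf T)-H(\widetilde Y\mid Y).\tag{3}$$

By Lemma 1, the second term is at least $9LrR$.

If $M$ is the output length of a block's first segment, then $T-\lfloor M/\bar l\rfloor$ has second moment $O(L)$. Its entropy is thus at most $\frac12\log L+O(1)$. Hence the first term of (3) is at least $r(\frac12\log L-O(1))$.

To bound the last term, we locate the segment boundaries in order, using a cumulative-sum test [17]. After possibly exchanging the two inputs, choose $u$ and $c$ with $\nu_{\mu_0}(u)>c>\nu_{\mu_1}(u)$. Suppose the output position at which a $\mu_0$-segment starts is known. Inspect the next $\lfloor6\bar lL\rfloor$ letters. W.h.p. as $L\to\infty$, this window contains the end of the segment and stops inside the following segment. Estimate the boundary by a value of $j$ that maximizes

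$$(\text{number of occurrences of }u\text{ in the first }j\text{ letters})-cj.$$

By stationarity, the outputs of the two segments can be realized as a suffix of $Y_{(-\infty,0]}$ under $\mu_0$ and a prefix of $Y_{(0,\infty)}$ under $\mu_1$. In these infinite words, the score relative to the true boundary tends almost surely to $-\infty$ in both directions. So w.h.p. the estimation error is bounded by a finite random variable whose law does not depend on $L$. The end of a $\mu_1$-segment is found in the same way, by minimizing the score.

For any fixed $a$, the entropy of a boundary given $Y$ and the preceding boundaries is at most

$$\log2+\log(2a+1)+\mathbb P(\text{error}>a)\log(5l_{\max}L+1).$$

Letting $L\to\infty$ and then $a\to\infty$ shows that this entropy is $o(\log L)$, uniformly over the boundaries. Letting $r\to\infty$ in (3) now gives

$$C(P)\ge R+\frac{(\frac12-o(1))\log L}{9L},$$

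which exceeds $R$ for large $L$. ∎

Constant inputs have rate zero. So Lemma 3 also shows that $C(P)>0$ whenever two constant inputs give different output letter frequencies.

## III. Looseness of the Maximum Likelihood Upper Bound

Li's general bound [1, Theorem 1] uses output sets $\mathcal B^{(k)}$ whose union $\mathcal B_n$ has probability tending to one under every input. Its stochastic factors are distributions $f_k(\cdot|x)$ on $\mathcal B^{(k)}$ such that $W\le\alpha_kf_k$ on $\mathcal X^n\times\mathcal B^{(k)}$, where $\sum_k\alpha_k\le1$. The bound is the lower exponential growth rate of the left side of

$$\max_k\sum_{y\in\mathcal B^{(k)}}\max_xf_k(y|x)\ \ge\ \sum_{y\in\mathcal B_n}\max_xW(y|x).\tag{4}$$

Inequality (4) follows by summing $W\le\alpha_kf_k$. A lower bound on its right side therefore covers every choice of factors.

In Li's three examples, $f_k$ is the channel conditioned on the number of erasures, flips or deletions. For the BSC this uses sets of pairs that are not products, so we treat this construction separately.

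**Definition 1.** For a type $k\in\mathbb Z_{\ge0}^\Omega$ with total $|k|=n$, let $\#_k(x,y)$ be the number of noise words of type $k$ that map $x$ to $y$. Put

$$Z_k=\sum_y\max_{x\in\mathcal X^n}\#_k(x,y),\qquad \overline C(P)=\lim_{n\to\infty,\ k/n\to P}\frac1n\log Z_k-H(P).$$

The limit exists, as explained in Section III-D. For the BEC, BSC and BDC, $\overline C$ is the bound considered in [1].

**Theorem 1 (Deletions make the ML bound loose).**

**(a)** Consider the deletion channel with $q\ge2$ symbols and $0<d<1$. There is $\eta=\eta(q,d)>0$ with the following property. If $W(\mathcal B_n|x)\ge\frac12$ for all $x\in\mathcal X^n$ and all large $n$, then

$$\liminf_{n\to\infty}\frac1n\log\sum_{y\in\mathcal B_n}\max_{x\in\mathcal X^n}W(y|x)\ge C(d)+\eta.$$

**(b)** Consider an edit channel in which $l$ takes exactly the values $0$ and $1$. If $P\in\Delta$ and $C(P)>0$, then $\overline C(P)>C(P)$.

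### A. Intuition

If the bound were tight, an optimal input would explain its own output almost as well as any word could. The loss in log-likelihood would be only $O(\log n)$.

A transmission of length $n$, however, contains many bursts of $\Theta(\log n)$ consecutive deletions. At each burst, the output splices two pieces whose sources are not adjacent. We show that no part of the true input explains the spliced word well. Each burst then costs a fixed multiple of $\log n$, and sufficiently many bursts give a contradiction. Rare stretches are used in a similar spirit in the study of disordered polymers [18].

### B. The Cost of a Burst of Deletions

For the rest of Section III, $l$ takes exactly the values $0$ and $1$. Let $d=\mathbb P(l(\omega)=0)$ and $p=1-d$.

For a weight vector $t\in(0,\infty)^\Omega$, define

$$w(x,y)=\sum_{\omega:\,F(x,\omega)=y}\ \prod_{i=1}^{|x|}t_{\omega_i},\qquad N(y)=\sup_{x\in\mathcal X^*}w(x,y),$$

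$$\theta=\sum_{\omega\in\Omega}t_\omega,\qquad U=\sum_{\omega\in\Omega}P_\omega\log\frac{P_\omega}{t_\omega}.$$

We call $x$ a *host* for $y$. The supremum in $N$ is over hosts of all lengths. Summing, concatenating and splitting noise words give

$$\sum_yw(x,y)=\theta^{|x|},\qquad N(u)N(u')\le N(uu'),\qquad w(x,uu')\le\sum_{x=x'x''}w(x',u)w(x'',u').\tag{5}$$

The last inequality uses $l\le1$.

Both parts of Theorem 1 will follow from the next statement.

**Proposition 1.** Suppose that $\theta<1$ and that, uniformly over input laws on $\mathcal X^n$,

$$H(Y)+\mathbb E\log N(Y)\le O(\log n).\tag{6}$$

Then $C(P)<U$.

*Proof.* Assume that $U\le C(P)$. Let $X$ be a stationary input with $I_\infty=C(P)$.

**Step 1: Elementary bounds.** For a word $u$ and an integer $s$, put

$$A_s^+(u)=\sum_{j\ge s}\frac{w(X_{(s,j]},u)}{N(u)},\qquad A_s^-(u)=\sum_{i\le s}\frac{w(X_{(i,s]},u)}{N(u)}.$$

These sum over the hosts in $X$ that start or end at $s$. Each term is at most one. Also, $N(u)\ge t_{\min}^{|u|}$, where $t_{\min}=\min_\omega t_\omega$, and a host of length $j$ has weight at most $\theta^j$. Hosts longer than a sufficiently large multiple of $1+|u|$ therefore contribute at most one in total. Thus there is a constant $K$ such that, for every input sequence,

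$$A_s^\pm(u)\le K(1+|u|),\qquad A_s^+(uu')\le K(1+|u'|)A_s^+(u).\tag{7}$$

The second inequality follows from the first and (5), and it has a mirror image for $A^-$. In the same way,

$$N(u)N(u')\le N(uu')\le K(1+|u|)N(u)N(u').$$

Hence changing one noise symbol changes $\log N(Y_{(0,n]})$ by $O(\log n)$.

**Step 2: Consequences of $U\le C(P)$.** Write $Y=Y_{(0,n]}$, let $Q$ be its law, and set

$$G_n=\log\frac{N(Y)}{w(X_{(0,n]},Y)}\ge0,\qquad D_n=\log\frac{Q(Y)}{N(Y)}.$$

The log-sum inequality, applied to the map from noise words to outputs, gives

$$\mathbb E\log\frac{W_P(Y|X_{(0,n]})}{w(X_{(0,n]},Y)}\le nU.$$

So $\mathbb EG_n+\mathbb ED_n\le nU-nI_n\le0$. By (6), $\mathbb ED_n\ge-O(\log n)$. Consequently

$$\mathbb EG_n=O(\log n),\qquad \mathbb ED_n\le0.\tag{8}$$

Let $\mathcal E$ be the event that $\mathbb E[D_n|X]<0$, and let $\delta$ be its probability. If $\delta>0$, apply (6) to the input conditioned on $\mathcal E$. Its output law is at most $Q/\delta$, so

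$$\mathbb E[D_n\mathbf 1_{\mathcal E}]\ge\delta\big(\log\delta-O(\log n)\big)\ge-O(\log n).$$

With (8), this gives $\mathbb E\big|\mathbb E[D_n|X]\big|=O(\log n)$. Lemma 2, Step 1 and Efron–Stein give $\mathbb E\operatorname{Var}(D_n|X)=O(n\log^2n)$. Thus $\mathbb E|D_n|=o(n)$.

Let $Q^-$ be the conditional law of $Y$ given $X_{\le0}$. By data processing and stationarity,

$$\mathbb E\log\frac{Q^-(Y)}{Q(Y)}\le H(X_{(0,n]})-H(X_{(0,n]}\mid X_{\le0})=o(n).$$

The negative part of this logarithm has mean at most one. We conclude that

$$\frac1n\log\frac{Q^-(Y)}{N(Y)}\longrightarrow0\quad\text{in probability}.\tag{9}$$

The same holds if we condition on $X_{>n}$ instead of $X_{\le0}$.

**Step 3: A good host cannot start early.** Choose $\varepsilon\in(0,1)$ with $t_{\min}^\varepsilon\ge\sqrt\theta$. Let $\Lambda\to\infty$, and put $b=\lfloor\varepsilon\Lambda\rfloor$ and $u=Y_{(0,b]}$. We claim that there is $c>0$ such that, for any deterministic finite sets $\mathcal T=\mathcal T_\Lambda$ of integers at most $-\Lambda$, w.h.p.

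$$\sum_{s\in\mathcal T}A_s^+(u)\le|\mathcal T|e^{-c\Lambda}.\tag{10}$$

Hosts $X_{(s,j]}$ with $j>0$ are longer than $\Lambda$. Their total contribution is at most

$$\frac{|\mathcal T|\theta^\Lambda}{(1-\theta)t_{\min}^b}\le\frac{|\mathcal T|\theta^{\Lambda/2}}{1-\theta}.$$

Hosts with $j\le0$ are determined by $X_{\le0}$. Let $\mathcal G$ be the event that

$$|u|\ge pb/2\qquad\text{and}\qquad Q^-(u)\le\theta^{-pb/4}N(u).$$

By (9) at block length $b$, it holds w.h.p. For each such host $v$,

$$\mathbb E\Big[\mathbf 1_{\mathcal G}\frac{w(v,u)}{N(u)}\,\Big|\,X_{\le0}\Big]\le\theta^{-pb/4}\sum_yw(v,y)=\theta^{|v|-pb/4}.$$

On $\mathcal G$, only hosts with $|v|\ge pb/2$ have nonzero weight. Their expected total contribution on $\mathcal G$ is therefore at most $|\mathcal T|\theta^{pb/4}/(1-\theta)$. Markov's inequality proves (10). The mirror statement, for hosts that end late, follows by conditioning on the future.

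**Step 4: A spliced word has no good host.** Set

$$\Lambda_1=\Big\lfloor\frac{\log n}{4\log(1/d)}\Big\rfloor,\qquad\Lambda_2=\Lambda_1+\Big\lceil\frac{2\log n}{c}\Big\rceil.$$

Let $V=V^-V^+$, where

$$V^-=Y_{(-\Lambda_1-\Lambda_2,\,-\Lambda_1]},\qquad V^+=Y_{(\Lambda_1,\,\Lambda_1+\Lambda_2]}.$$

Every $s\in[-n,0]$ lies at least $\Lambda_1$ positions before the source of $V^+$. All but at most $\Lambda_2$ of these positions lie at least $\Lambda_2$ before it. Move the origin to $\Lambda_1$, and apply (10) at scale $\Lambda_1$ to the near positions and at scale $\Lambda_2$ to the far ones. In both cases $u$ is a prefix of $V^+$. By (7), w.h.p.

$$\sum_{-n\le s\le0}A_s^+(V^+)\le O(\log n)\big(\Lambda_2e^{-c\Lambda_1}+(n+1)e^{-c\Lambda_2}\big).$$

The same bound holds for $\sum_{0\le s\le n}A_s^-(V^-)$. The right side is at most a fixed negative power of $n$, and each $A_s^\pm(V^\pm)$ is $O(\log n)$. By (5), there is $c_1>0$ such that w.h.p.

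$$\sum_{-n\le i\le j\le n}\frac{w(X_{(i,j]},V)}{N(V)}\le\sum_{|s|\le n}A_s^-(V^-)A_s^+(V^+)\le n^{-c_1}.\tag{11}$$

**Step 5: Many bursts.** Fix an integer $r$. Place $r$ consecutive groups of $\lfloor n^{2/3}\rfloor$ disjoint slots in $(0,n]$, each slot having length $2(\Lambda_1+\Lambda_2)$. The central $2\Lambda_1$ symbols of a slot are all deleted with probability at least $n^{-1/2}$. W.h.p. every group has such a slot. Select the first one in each group.

The selection depends only on the noise in the centers of the slots. It is independent of $X$ and of the noise in their flanks. By stationarity, (11) applies to the output $V_a$ of each selected slot.

Write $Y=y_0V_1y_1\cdots V_ry_r$. By (5), w.h.p.

$$w(X_{(0,n]},Y)\le\prod_{a=0}^rN(y_a)\prod_{a=1}^r\ \sum_{0\le i\le j\le n}w(X_{(i,j]},V_a)\le n^{-rc_1}N(Y).$$

Since $G_n\ge0$, this gives $\liminf_n\mathbb EG_n/\log n\ge rc_1$. As $r$ was arbitrary, this contradicts (8). ∎

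### C. Proof of Theorem 1(a)

Let $\#(x,y)$ count the occurrences of $y$ as a subsequence of $x$. We first bound the restricted ML sum from below, and then extract weights from that bound.

**A lower bound for every $\mathcal B_n$.** A *scheme* consists of a block length $b$, an input law on $\mathcal X^b$, and a choice of a supersequence $\hat x(y)$ for each possible output $y$. Associate with it the numbers

$$\sigma=\frac{\mathbb E|\hat x(Y)|}{b},\qquad \gamma=\frac{H(Y)+\mathbb E\log\#(\hat x(Y),Y)-\log(b+1)}{b}.$$

For $s\ge p$, let $\psi(s)$ be the supremum of $\sum_i a_i\gamma_i$ over finite convex combinations of schemes with $\sum_i a_i\sigma_i\le s$. The choice $\hat x(y)=y$ has $\sigma=p$, and every scheme has $\gamma\le\log q+\sigma\log2$. So $\psi$ is finite, nondecreasing and concave. In particular, it is continuous at $1$.

Take a combination with $\sum_i a_i\sigma_i<1$, and put $\bar\gamma=\sum_i a_i\gamma_i$. Fill a fraction $a_i$ of the $n$ input positions with independent blocks of scheme $i$. Treat the $O(1)$ leftover positions as blocks of length one, with $\hat x(y)=y$.

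Let $\widetilde Y$ be the list of block outputs and $\widetilde Q$ its law. Let $\Pi$ be the product of $b+1$ over all blocks. At most $\Pi$ lists have the same concatenation.

W.h.p. the concatenated supersequences have length at most $n$, so they can be padded to length $n$. The law of large numbers then gives, w.h.p.,

$$\max_{x\in\mathcal X^n}W(Y|x)\ge\Pi\,\widetilde Q(\widetilde Y)\,e^{n(\bar\gamma-h(d))-o(n)}.$$

Sum over the lists that satisfy this inequality and whose concatenation lies in $\mathcal B_n$. They have probability at least $\frac12-o(1)$. By continuity of $\psi$,

$$\liminf_n\frac1n\log\sum_{y\in\mathcal B_n}\max_xW(y|x)\ge\psi(1)-h(d).\tag{12}$$

**Choice of weights.** Choose a supporting line

$$\psi(s)\le\psi(1)-(s-1)\log\lambda,\qquad 0<\lambda\le1.$$

Define $z>0$ by $\psi(1)+\log\lambda+p\log z=0$. Give a deletion weight $\lambda$ and a retained symbol weight $\lambda z$. Then

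$$w(x,y)=\#(x,y)\lambda^{|x|}z^{|y|},\qquad U=\psi(1)-h(d).$$

Every scheme satisfies $\gamma+\sigma\log\lambda+p\log z\le0$. Taking the supremum over $\hat x$ gives, for every input law on $\mathcal X^b$,

$$H(Y)+\mathbb E\log N(Y)\le\log(b+1).\tag{13}$$

This is (6). It also holds for $b=0$, since $\lambda\le1$.

**Proof that $\theta<1$.** The normalized weights $t/\theta$ define a deletion channel with retention probability $p'=z/(1+z)\in(0,1)$. Let $X^0$ be an optimal input of length $n$ for retention probability $pp'$. Retain its symbols with probability $p$ to obtain $X'$. Retain the symbols of $X'$ with probability $p'$ to obtain $Y$.

Exchanging the two deletion stages does not change the law of $Y$. Condition on the intermediate length in the exchanged order and apply (13). This gives

$$H(Y)+\mathbb E\log N(Y)\le2\log(n+1).$$

On the other hand, $N(Y)\ge\theta^{|X'|}W_{t/\theta}(Y|X')$. By data processing,

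$$2\log(n+1)\ge I(X';Y)+pn\log\theta\ge nC(1-pp')+pn\log\theta.$$

Since $C(1-pp')>0$ by Lemma 3, we get $\theta<1$.

Proposition 1 now shows that $\eta:=U-C(d)$ is positive. It does not depend on $\mathcal B_n$, so (12) proves part (a). ∎

### D. Proof of Theorem 1(b)

**Choice of weights.** The type of the noise determines the output length. Concatenation therefore gives

$$Z_{k+k'}\ge Z_kZ_{k'},\qquad 1\le Z_k\le(|\mathcal X||\Omega|)^{|k|}.$$

By Fekete's lemma, $\phi(k)=\lim_j\frac1j\log Z_{jk}$ exists and is at least $\log Z_k$. It is homogeneous, superadditive and monotone, so it extends to a continuous concave function on the open orthant. Comparison with multiples of nearby rational vectors shows that $\frac1n\log Z_k\to\phi(P)$ whenever $k/n\to P\in\Delta$. Thus $\overline C(P)=\phi(P)-H(P)$.

Write a supporting linear function of $\phi$ at $P$ as $k\mapsto-\sum_\omega k_\omega\log t_\omega$. With $t^k=\prod_\omega t_\omega^{k_\omega}$, we obtain $U=\overline C(P)$ and

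$$Z_kt^k\le1\ \text{ for all }k,\qquad Z_kt^k=e^{-o(n)}\ \text{ if }k/n\to P.\tag{14}$$

For types with a zero entry, the first claim follows from $Z_k^j\le Z_{jk+\mathbf1}$ by letting $j\to\infty$. Summing over types gives

$$\sum_y\max_{x\in\mathcal X^n}w(x,y)\le(n+1)^{|\Omega|}.\tag{15}$$

**Proof that $\theta<1$.** By (2), the left side of (15) is at least $\theta^ne^{nC(t/\theta)}$. Hence $\theta<1$ unless $\theta=1$ and $C(t)=0$. Suppose that this exceptional case occurs, and let the noise have law $t$.

By Lemma 3, the law $\alpha$ of $F(a,\omega)$ does not depend on $a$. So the variables $\xi_i=F(x_i,\omega_i)$ are i.i.d. with law $\alpha$, whatever the input is. Each is a letter or the empty word.

Fix $\omega\in\Omega$, and let $J$ count its occurrences among $b$ noise symbols. For $s>0$, put

$$\Sigma_b(s)=\sum_y\max_{x\in\mathcal X^b}\mathbb E\big[e^{sJ}\mathbf1\{Y=y\}\mid x\big]=\mathbb E_Y\max_x\mathbb E[e^{sJ}\mid x,Y].$$

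The first expression is submultiplicative in $b$, and $\Sigma_n(s)\ge Z_kt^ke^{sk_\omega}$. By (14), $bsP_\omega\le\log\Sigma_b(s)$. Divide by $s$ and let $s\to0$:

$$bP_\omega\le\mathbb E_Y\max_x\mathbb E[J\mid x,Y]\le t_\omega\sum_{i=1}^b\mathbb E\max_\beta\frac{\mathbb P(\xi_i=\beta\mid Y)}{\alpha(\beta)}.\tag{16}$$

Here $\beta$ ranges over the letters and the empty word. The second inequality holds because

$$\mathbb P(\omega_i=\omega\mid x,Y)=\frac{t_\omega\,\mathbb P(\xi_i=\beta\mid Y)}{\alpha(\beta)}\qquad\text{for }\beta=F(x_i,\omega).$$

Given $|Y|=m$, the retained positions form a uniform $m$-subset. They are independent of the letters of $Y$, which are i.i.d. For a letter $\beta$,

$$\mathbb P(\xi_i=\beta\mid Y)=\sum_j\pi_{ij}\mathbf1\{Y_j=\beta\},$$

where $\pi_{ij}$ is the probability that $i$ is the $j$th retained position. Given $m$, this sum has variance at most $\max_j\pi_{ij}$.

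Now $m/b$ converges in probability to a number in $(0,1)$. For $\sqrt b\le i\le b-\sqrt b$, the number of retained positions among the first $i$ is then hypergeometric with variance tending to infinity. So $\max_j\pi_{ij}\to0$ in probability, uniformly in this range. It follows that $\mathbb P(\xi_i=\beta\mid Y)\to\alpha(\beta)$ in mean. The same holds for the empty word, whose conditional probability is $1-m/b$.

The right side of (16) is therefore $bt_\omega(1+o(1))$. Thus $P_\omega\le t_\omega$ for every $\omega$, which forces $P=t$. This contradicts $C(P)>0$. Hence $\theta<1$.

**Verification of (6).** Choose an integer $a$ with $\theta^a|\mathcal X||\Omega|\le1$. Inputs of length $n$ have at most $(|\mathcal X||\Omega|)^n$ possible outputs. Hosts longer than $an$ contribute at most one to the sum of $N$ over these outputs. By (15), shorter hosts contribute at most $(an+1)^{|\Omega|+1}$. Jensen's inequality now gives (6).

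Proposition 1 yields $C(P)<U=\overline C(P)$. ∎

## IV. Differentiability of the Capacity

We return to general edit channels, with insertions allowed.

**Definition 2.** An edit channel is *identifiable at $P$* if distinct stationary ergodic inputs have distinct output frequencies $\nu_\mu$.

**Definition 3.** A *template channel* has $\mathcal X\subseteq\mathcal Y$, and its noise symbols are words over $\mathcal Y\cup\{\star\}$, at least one of which contains $\star$. The output $F(a,\omega)$ is obtained by replacing each $\star$ in $\omega$ with $a$.

For example, the empty template is a deletion and $\star\star$ is a duplication. For a letter $\beta$, the template $\star\beta$ is an insertion, and $\beta$ alone is a replacement or an erasure.

For a vector $v\in\mathbb R^\Omega$ whose entries sum to zero, let $\partial_v$ denote differentiation in $P$ along $v$, and put

$$S_v=\sum_{i=1}^n\frac{v_{\omega_i}}{P_{\omega_i}}.$$

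**Theorem 2 (Continuous differentiability).** Suppose that an edit channel is identifiable throughout an open set $\mathcal U\subseteq\Delta$. Then $C$ is continuously differentiable on $\mathcal U$. For $P\in\mathcal U$ and any inputs $X^n$ attaining $C_n(P)$, with output laws $Q_n$,

$$\partial_vC(P)=\lim_{n\to\infty}\frac1n\,\mathbb E\Big[S_v\log\frac{W_P(Y|X^n)}{Q_n(Y)}\Big].\tag{17}$$

Every template channel is identifiable throughout $\Delta$.

**Remark 1.** Identifiability cannot simply be dropped. Take inputs $(a,c)\in\{0,1\}^2$ and noise $\omega\in\{0,1\}$. Output $a$ if $\omega=c$, and an erasure otherwise. Then $C(P)\ge\max(P_0,P_1)\log2$, with equality at $P=(\frac12,\frac12)$. So $C$ is not differentiable there.

### A. Intuition

A maximum of smooth functions can have a corner where two maximizers have different slopes [19]. Lemma 3 rules out two different stationary maximizers.

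The remaining difficulty is that the limit $n\to\infty$ need not preserve derivatives. However, $I_n-I_{2n}$ is nonnegative, and it is very small at a parameter for which the input is optimal. A nonnegative function with controlled curvature has a small slope wherever it nearly vanishes. This makes the finite-block slopes converge.

### B. Proof of Theorem 2

**Step 1: Curvature at finite block length.** Fix an input law on $\mathcal X^n$ and a unit tangent vector $v$. The support of the output law $Q$ does not depend on $P\in\Delta$, so $H(Y)$ is smooth in $P$. Put $s_i=v_{\omega_i}/P_{\omega_i}$ and $S^{(2)}=\sum_{i\ne j}s_is_j$. Differentiation gives

$$\partial_vH(Y)=-\mathbb E[S_v\log Q(Y)],$$

$$\partial_v^2H(Y)=-\mathbb E[S^{(2)}\log Q(Y)]-\mathbb E\big[\mathbb E[S_v|Y]^2\big].$$

The $s_i$ are centered and i.i.d., and they are independent of $X$. On compact subsets of $\Delta$ they are uniformly bounded. Thus $\mathbb ES_v^2=O(n)$, $\mathbb E(S^{(2)})^2=O(n^2)$ and $\mathbb E[S^{(2)}|X]=0$. Lemma 2 and Cauchy–Schwarz give $|\partial_v^2H(Y)|=O(n^{3/2}\log n)$.

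Since $H(Y|X)$ is an average of output entropies for deterministic inputs, the same estimates apply to it. Therefore

$$\partial_vI(X;Y)=\mathbb E\Big[S_v\log\frac{W_P(Y|X)}{Q(Y)}\Big],\qquad \Big|\partial_v^2\frac{I(X;Y)}n\Big|=O(\sqrt n\log n).\tag{18}$$

The bound is uniform over input laws and over compact subsets of $\Delta$. For fixed $n$, the gradient is consequently a uniform limit of continuous difference quotients. It is therefore jointly continuous in the input law and $P$.

**Step 2: The stationary maximizer varies continuously.** Let $P\in\mathcal U$. By Lemma 1, the maximizers of $I_\infty(\cdot,P)$ form a nonempty closed face of the compact convex set of stationary laws. The extreme points of this face are ergodic. If it had two, identifiability and Lemma 3 would give $C(P)>C(P)$. By the Krein–Milman theorem, the face is a single point $\mu_P$.

Suppose that $P_j\to P$ and that $\mu$ is a limit point of $\mu_{P_j}$. Upper semicontinuity gives $I_\infty(\mu,P)\ge\lim_jC(P_j)=C(P)$. Hence $\mu=\mu_P$, and $P\mapsto\mu_P$ is continuous.

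**Step 3: The slopes converge.** Fix a closed ball $\mathcal K\subset\mathcal U$. Choose $\rho>0$ so that its closed $\rho$-neighborhood lies in $\Delta$. For $P\in\mathcal K$ and $|s|\le\rho$, put

$$E_n(s)=I_n(\mu_P,P+sv)-I_{2n}(\mu_P,P+sv).$$

By Lemma 1, $E_n\ge0$. At $s=0$, both terms lie between $C(P)$ and $C(P)+O(\log n/n)$. So $E_n(0)=O(\log n/n)$, and (18) gives

$$0\le E_n(\pm s)\le O(\log n/n)\pm sE_n'(0)+O(s^2\sqrt n\log n).$$

Taking $s=\rho n^{-3/4}$ shows that $|E_n'(0)|=O(n^{-1/4}\log n)$.

Let $g_n(P)$ be the gradient of $I_n(\mu,\cdot)$ at $P$, with $\mu=\mu_P$ held fixed. Each $g_n$ is continuous by Steps 1 and 2. The estimate just proved is summable over powers of two. Along these block lengths, $g_n$ converges uniformly on $\mathcal K$ to a continuous function $g$, and

$$|g_n-g|=O(n^{-1/4}\log n).\tag{19}$$

**Step 4: The limit is the gradient of $C$.** Let $P,P'\in\mathcal K$, and suppose that $\delta=|P'-P|$ is small. Choose a power of two $n$ within a factor of two of $\delta^{-4/3}$. Lemma 1, Taylor's formula, (18) and (19) give

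$$\begin{aligned}C(P')&\ge I_n(\mu_P,P')-O(\log n/n)\\&\ge C(P)+g(P)\cdot(P'-P)-O\big(\delta^{4/3}\log(1/\delta)\big).\end{aligned}$$

Exchanging $P$ and $P'$ gives

$$C(P')\le C(P)+g(P')\cdot(P'-P)+O\big(\delta^{4/3}\log(1/\delta)\big).$$

Since $g$ is continuous, $C$ is continuously differentiable in the interior of $\mathcal K$, with gradient $g$. Such interiors cover $\mathcal U$.

**Step 5: The derivative formula.** Let $\varphi_n(P')$ be the normalized mutual information at $P'$ of an input attaining $C_n(P)$. Then

$$\varphi_n(P)\ge C(P),\qquad\varphi_n(P')\le C(P')+O(\log n/n).$$

With $s=n^{-3/4}$, Taylor's formula and (18) give

$$\partial_v\varphi_n(P)\le\frac{C(P+sv)-C(P)}s+O(n^{-1/4}\log n).$$

Applying this to $v$ and $-v$ shows that $\partial_v\varphi_n(P)\to\partial_vC(P)$. The first identity in (18) now gives (17). The assertion about templates is proved next.

### C. Verification for Template Channels

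Let $\mu\ne\mu'$ be stationary and ergodic. Let $k$ be the least number of coordinates on which their marginals can differ. Choose symbols $a_1,\dots,a_k$ such that

$$\delta(j)=(\mu-\mu')(X_{i_1}=a_1,\dots,X_{i_k}=a_k),\qquad j_r=i_{r+1}-i_r\ge1,$$

is not identically zero.

For $s\in(0,1)^{k-1}$, define

$$\Psi_\mu(s)=\mathbb E\sum_{m_1<\dots<m_k}\mathbf1\{Y_{m_r}=a_r\text{ for all }r\}\prod_{r<k}s_r^{m_{r+1}-m_r}.$$

The sum is over positions of $Y_{(0,\infty)}$, with $m_1$ restricted to the output of the first input symbol. Each coefficient is $\bar l$ times a sum of output frequencies. Thus $\nu_\mu$ determines $\Psi_\mu$.

Condition on the noise. Unless the $k$ positions are stars belonging to $k$ different input symbols, the event in the sum constrains fewer than $k$ input coordinates. It then has the same probability under $\mu$ and $\mu'$.

For the remaining terms, the templates at the selected inputs and those between them are independent. Put $\Phi(s)=\mathbb Es^{l(\omega)}$ and $s_0=s_k=1$. Then

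$$\Psi_\mu(s)-\Psi_{\mu'}(s)=\Bigg(\prod_{r=1}^k\mathbb E\sum_{m:\,\omega[m]=\star}s_{r-1}^{m}s_r^{l(\omega)-m}\Bigg)\sum_j\delta(j)\prod_{r<k}\Phi(s_r)^{j_r-1},$$

where $\omega[m]$ is the $m$th letter of the template.

The first factor is positive. The second is a nonzero power series with bounded coefficients in the variables $\Phi(s_r)$, and it is a nonzero constant when $k=1$. Since $\Phi$ maps $(0,1)$ onto an open subinterval of $(0,1)$, this series cannot vanish for all $s$. Hence $\nu_\mu\ne\nu_{\mu'}$. This completes the proof of Theorem 2. ∎

## V. Binary Deletion Channel

### A. Previous Work

*1) Upper bounds.* Fertonani and Duman [7] and Pinto and Ribeiro [12] obtained bounds from finite-block optimization. Other converses are due to Cheraghchi [11] and Soysal [13]. Papailiopoulos [14] gives a computer-assisted estimate of $C(d)$ with error below $0.01$ bit for every $d$.

Morozov and Duman [4] use the same ML sums as Li in finite-length converses. They note that the resulting capacity bounds are weaker than existing ones. At individual values of $d$, looseness of the binary bound $\overline C(d)$ can also be seen by comparing numerical converses with Li's duplication construction, which bounds $\overline C(d)$ from below. Theorem 1 needs no computation, and part (a) covers every deletion probability, alphabet and output concentration set.

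*2) Regularity.* Dalai [5] proved that $C(d)$ is continuous and conjectured that it is convex. Rahmati and Duman [6] showed that $C(d)/(1-d)$ is nonincreasing. Kanoria and Montanari [8] found an expansion at $d=0$.

Monotonicity gives differentiability almost everywhere, and even convexity would allow countably many corners. We know of no earlier published result that excludes them.

### B. Consequences of Theorems 1 and 2

**Corollary 1.** For the BDC and every $0<d<1$,

$$C(d)<\lim_{n\to\infty}\frac1n\log\sum_{y\in\{0,1\}^{\lceil n(1-d)\rceil}}\ \max_{x\in\{0,1\}^n}\#(x,y)-h(d).$$

Moreover, $C$ is continuously differentiable on $(0,1)$. If $X^n$ is any input attaining $C_n(d)$, equivalently any solution of the KKT system in [1], and $\imath_n$ is its information density, then

$$C'(d)=-\lim_{n\to\infty}\frac{\operatorname{Cov}(\imath_n,|Y|)}{n\,d(1-d)}.$$

*Proof.* The inequality is Theorem 1(b). The BDC is the template channel whose templates are the empty word and $\star$. In the direction of increasing $d$,

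$$S_v=\frac{n-|Y|}{d}-\frac{|Y|}{1-d}=-\frac{|Y|-\mathbb E|Y|}{d(1-d)}.$$

Substitute this into (17). ∎

Theorem 1(b) also shows that the BEC and BSC, when their capacities are positive, lose tightness once deletions of any probability $d\in(0,1)$ are added.

A bit flip of probability $s<\frac12$ has the same law as replacement by a uniform bit with probability $2s$. So Theorem 2 shows that the capacity of the binary deletion–substitution channel is continuously differentiable jointly in $(d,s)\in(0,1)\times(0,\frac12)$.

## VI. Conclusion

For $0<d<1$, neither an exact solution of Li's counting problem nor a change of output concentration set can make the ML bound equal the deletion capacity. Rare bursts of deletions force a gap. The capacity itself is continuously differentiable, and its slope is a limit of quantities computed from the finite-block KKT solutions.

The proof of Theorem 1 gives no numerical value for the gap. It does not cover insertions, or arbitrary concentration sets of input–output pairs. Convexity and higher differentiability of $C(d)$ are not settled here.

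## References

[1] T. Li, "Maximum likelihood upper bounds on the capacities of discrete information stable channels," arXiv:1805.07022, 2018.

[2] R. L. Dobrushin, "Shannon's theorems for channels with synchronization errors," *Probl. Inf. Transm.*, vol. 3, no. 4, 1967.

[3] Yu. M. Shtarkov, "Universal sequential coding of single messages," *Probl. Inf. Transm.*, vol. 23, no. 3, 1987.

[4] R. Morozov and T. M. Duman, "Simple finite-length achievability and converse bounds for deletion and insertion channels," arXiv:2504.20961, 2025.

[5] M. Dalai, "A new bound for the capacity of the deletion channel with high deletion probabilities," arXiv:1004.0400, 2010.

[6] M. Rahmati and T. M. Duman, "Upper bounds on the capacity of deletion channels using channel fragmentation," *IEEE Trans. Inf. Theory*, vol. 61, no. 1, 2015.

[7] D. Fertonani and T. M. Duman, "Novel bounds on the capacity of the binary deletion channel," *IEEE Trans. Inf. Theory*, vol. 56, no. 6, 2010.

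[8] Y. Kanoria and A. Montanari, "Optimal coding for the binary deletion channel with small deletion probability," *IEEE Trans. Inf. Theory*, vol. 59, no. 10, 2013.

[9] Y. Li and V. Y. F. Tan, "On the capacity of channels with deletions and states," arXiv:1911.04473, 2019.

[10] R. Con and J. Ribeiro, "Channels with input-correlated synchronization errors," arXiv:2504.14087, 2025.

[11] M. Cheraghchi, "Capacity upper bounds for deletion-type channels," *J. ACM*, vol. 66, no. 2, 2019.

[12] M. Pinto and J. Ribeiro, "Improved capacity upper bounds for the deletion channel using a parallelized Blahut-Arimoto algorithm," arXiv:2604.05867, 2026.

[13] Ö. Soysal, "A new upper bound on the binary deletion channel capacity," arXiv:2609.13351, 2026.

[14] D. Papailiopoulos, "Binary deletion channel capacity to within one hundredth of a bit," arXiv:2609.19412, 2026.

[15] S. Boucheron, G. Lugosi and P. Massart, *Concentration Inequalities*. Oxford University Press, 2013.

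[16] L. D. Landau and E. M. Lifshitz, *Statistical Physics, Part 1*, 3rd ed. Pergamon, 1980.

[17] E. S. Page, "Continuous inspection schemes," *Biometrika*, vol. 41, 1954.

[18] G. Giacomin and F. L. Toninelli, "Smoothing effect of quenched disorder on polymer depinning transitions," *Commun. Math. Phys.*, vol. 266, 2006.

[19] J. M. Danskin, "The theory of max-min, with applications," *SIAM J. Appl. Math.*, vol. 14, 1966.
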